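# An Exact Strong Convergence Criterion for Linearly Coupled Systems of Generalized Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Liao, Pang, Wen and Kong approximated the nearest solution of a system of two generalized equilibria under equilibrium, variational inequality and fixed point constraints. We consider arbitrary finite systems in which monotone bifunctions and inverse strongly monotone mappings are coupled through real coefficients, and we determine the couplings for which such a theorem is possible. The criterion is a vector version of column sufficiency for one real matrix. If it holds and the constrained problem is consistent, a shrinking method with quadratic minorants converges strongly to the nearest solution. This covers couplings that no positive weighting of the equations makes monotone. If the criterion fails and the Hilbert space is infinite-dimensional, no deterministic method based on values and resolvents of the data converges to the nearest solution on all instances, even weakly. For the original two-equation problem the criterion is an explicit inequality. The solution set need not be bounded, and the asymptotically strict pseudocontraction need only be continuous.

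## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C$ is a nonempty closed convex set with metric projection $P_C$, and $\operatorname{Fix}(S)$ is the fixed point set of a mapping $S$. We write $t^+=\max\{t,0\}$. A mapping $A$ is *$\zeta$-inverse strongly monotone*, where $\zeta>0$, if $\langle Ax-Ay,x-y\rangle\ge\zeta\|Ax-Ay\|^2$ on its domain. The set $\operatorname{VI}(C,A)$ consists of the points $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$.

For a bifunction $\Theta:C\times C\to\mathbb R$ we use the usual conditions:

- (H1) $\Theta(x,x)=0$;
- (H2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (H3) $\limsup_{t\downarrow0}\Theta(x+t(z-x),y)\le\Theta(x,y)$;
- (H4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

If $\varphi:C\to\mathbb R$ is convex and lower semicontinuous, $\operatorname{GMEP}(\Theta,\varphi,A)$ denotes the set of $x\in C$ such that
$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Ax,y-x\rangle\ge0,\qquad\forall y\in C.\tag{1}$$

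Ceng and Yao [2], extending [3], introduced the following system of generalized equilibria. Given $\nu_1,\nu_2>0$, find $u_1,u_2\in C$ such that
$$\begin{aligned}
\Theta_1(u_1,y)+\langle A_1u_2+\nu_1^{-1}(u_1-u_2),\,y-u_1\rangle&\ge0,\\
\Theta_2(u_2,y)+\langle A_2u_1+\nu_2^{-1}(u_2-u_1),\,y-u_2\rangle&\ge0,
\end{aligned}\qquad\forall y\in C.\tag{2}$$
We write $\operatorname{SGEP}$ for the set of first components $u_1$ of its solutions.

**Definition 1** (see [4]). A mapping $S:C\to C$ is *asymptotically $k$-strict pseudocontractive in the intermediate sense*, where $0\le k<1$, if there are nonnegative sequences $\gamma_n\to0$ and $c_n\to0$ such that, for all $x,y\in C$ and $n\ge1$,
$$\|S^nx-S^ny\|^2\le(1+\gamma_n)\|x-y\|^2+k\|(x-S^nx)-(y-S^ny)\|^2+c_n.\tag{3}$$

Ceng et al. [1] studied the set
$$\Omega=\operatorname{SGEP}\cap\operatorname{GMEP}(\Theta,\varphi,A)\cap\bigcap_{i=1}^N\operatorname{VI}(C,B_i)\cap\bigcap_{n\ge1}\operatorname{Fix}(T_n)\cap\operatorname{Fix}(S).\tag{4}$$
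Here the bifunctions satisfy (H1)–(H4), the $T_n:H\to H$ are nonexpansive, and $S$ satisfies (3). The mappings $A,A_i:H\to H$ and $B_i:C\to H$ are inverse strongly monotone with constants $\zeta,\zeta_i,\eta_i$.

Their main result [1, Theorem 23] states that a composite version of the shrinking projection method [5] converges strongly to $P_\Omega x_0$. Besides conditions on the parameters of the algorithm, it assumes that:

- $\nu_i<2\zeta_i$ for $i=1,2$;
- $\Omega$ is nonempty and bounded;
- $S$ is uniformly continuous;
- an auxiliary resolvent is firmly nonexpansive.

The first assumption makes $\operatorname{SGEP}$ the fixed point set of a composition of nonexpansive mappings.

Other constraints were combined with (2) in [6, 7], and countable families of constraints are treated in [8]. Hybrid methods for uniformly Lipschitzian mappings with $k=1$ appear in [9] and, on unbounded domains, in [10].

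For the coupling itself, two general techniques are available. One is the calculus of compositions of conically averaged mappings [11, 12]. The other is to write the system as a monotone inclusion in a product space, as is done for cycles in [13], possibly after weighting the equations as in [14]. Haugazeau-type methods then give strong convergence [15, 16]. Both techniques provide sufficient conditions.

We seek a necessary and sufficient condition, and we do so for all finite systems of the following form: find $u_i\in D_i$, $1\le i\le m$, such that
$$\Theta_i(u_i,y)+\Big\langle\sum_{j=1}^mE_{ij}u_j+\sum_{l=1}^{\ell}F_{il}A_l\Big(\sum_{j=1}^mR_{lj}u_j\Big),\,y-u_i\Big\rangle\ge0,\qquad\forall y\in D_i.\tag{5}$$

The *coupling* consists of the real matrices $E,F,R$ and positive numbers $\zeta_1,\dots,\zeta_\ell$. We always assume that $F$ has no zero column, since an unused $A_l$ can be deleted. An *instance* of the coupling is a choice of nonempty closed convex sets $D_i\subset H$, bifunctions $\Theta_i$ on $D_i$ satisfying (H1)–(H4), and $\zeta_l$-inverse strongly monotone mappings $A_l:H\to H$.

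Put $d=m+\ell$, $Z=\operatorname{diag}(\zeta_1,\dots,\zeta_\ell)$ and
$$M=\begin{pmatrix}E&FZ^{-1}\\-R&I\end{pmatrix}.\tag{6}$$
Real matrices act on tuples of vectors by $(Me)_i=\sum_jM_{ij}e_j$. We set $q_i(e)=\langle e_i,(Me)_i\rangle$.

**Definition 2.** The matrix $M$ is *completely column sufficient* if, for all $e_1,\dots,e_d\in\mathbb R^d$,
$$q_i(e)\le0\ \text{ for all }i\quad\Longrightarrow\quad q_i(e)=0\ \text{ for all }i.\tag{7}$$

With scalars in place of the vectors $e_i$, this is the column sufficiency of Cottle, Pang and Venkateswaran [17], which characterizes convexity of the solution sets of linear complementarity problems. Since $d$ vectors span at most $d$ dimensions, (7) carries over to vectors in any Hilbert space.

Theorem 9 shows that, under (7), the nearest solution of (5) subject to consistent constraints of the kind in (4) can be approximated in norm. Theorem 13 shows that, in infinite dimensions, no deterministic evaluation method can do this for all instances when (7) fails.

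For the original system (2), we can also replace (H2) by
$$\Theta_i(x,y)+\Theta_i(y,x)\le-\mu_i\|x-y\|^2,\qquad b_i:=1+\nu_i\mu_i>0,\qquad i=1,2,\tag{8}$$
where $\mu_i$ may have either sign. With $\kappa_i=1-\nu_i/(2\zeta_i)$, the criterion becomes
$$\max_{0\le t\le2}\,(1-\kappa_1t)^+(1-\kappa_2t)^+\le b_1b_2.\tag{9}$$
The hypotheses of [1] give $b_i=1$ and $0<\kappa_i<1$, so they imply (9).

## 2. Preliminaries

Products of Hilbert spaces carry the norm $\|w\|^2=\sum_i\|w_i\|^2$. A mapping $J$ is *firmly nonexpansive* if $\|Jx-Jy\|^2\le\langle Jx-Jy,x-y\rangle$, or equivalently if $2J-I$ is nonexpansive. Thus $A$ is $\zeta$-inverse strongly monotone exactly when $\zeta A$ is firmly nonexpansive. In that case $I-\zeta A$ is nonexpansive.

**Lemma 3** (see [18, Lemma 2.12]). *Let $\Theta$ satisfy (H1)–(H4) on a nonempty closed convex set $D\subset H$, and let $r>0$. For each $x\in H$ there is exactly one point $u=T_r^\Theta x\in D$ with*
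$$\Theta(u,y)+r^{-1}\langle u-x,y-u\rangle\ge0,\qquad\forall y\in D.\tag{10}$$
*The resolvent $T_r^\Theta$ is firmly nonexpansive.*

For an instance of (5), put $J_i=T_1^{\Theta_i}$ for $i\le m$ and $J_{m+l}=\zeta_lA_l$ for $l\le\ell$. All these mappings are firmly nonexpansive on $H$. Let $\mathcal S$ be the set of $w\in H^d$ satisfying
$$w_i=J_i\big(w_i-(Mw)_i\big),\qquad 1\le i\le d.\tag{11}$$

**Lemma 4.** *The mapping*
$$\Phi_0u=\big(u,\ \zeta_1A_1((Ru)_1),\dots,\zeta_\ell A_\ell((Ru)_\ell)\big)$$
*is $(1+\|R\|^2)^{1/2}$-Lipschitz on $H^m$. It maps the solution set of (5) bijectively onto $\mathcal S$.*

*Proof.* The Lipschitz bound holds because each $\zeta_lA_l$ is nonexpansive. Put $u=(w_1,\dots,w_m)$. The last $\ell$ equations of (11) say that $w=\Phi_0u$. By (10), the first $m$ equations then say that $u$ solves (5). ∎

The next result is a theorem of the alternative of the kind used for diagonal stability in [19].

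**Proposition 5.** *The matrix $M$ is completely column sufficient if and only if, for every $\varepsilon>0$, there is $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with all $\lambda_i\ge1$ such that $\Lambda M+M^{\mathsf T}\Lambda+2\varepsilon I$ is positive semidefinite.*

*If $M$ is irreducible, this is equivalent to the existence of such a $\Lambda$ for $\varepsilon=0$.*

*Proof.* By expansion in an orthonormal basis, the matrix condition is equivalent to
$$\sum_i\lambda_iq_i(e)\ge-\varepsilon\|e\|^2\tag{12}$$
for all tuples $e$ of vectors in a Hilbert space. Suppose that it can be met for every $\varepsilon>0$ and that all $q_i(e)\le0$. Then
$$\sum_iq_i(e)\ge\sum_i\lambda_iq_i(e)\ge-\varepsilon\|e\|^2 .$$
Letting $\varepsilon\to0$ gives (7).

Conversely, assume (7) and fix $\varepsilon>0$. Each $q_i(e)$ is a linear function of the Gram matrix of $e$. Hence
$$Q=\{(q_1(e),\dots,q_d(e)):e\in(\mathbb R^d)^d,\ \|e\|=1\}$$
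is a linear image of the set of positive semidefinite matrices of trace one. In particular, $Q$ is compact and convex.

By (7), $Q$ does not meet the closed convex set $\{t\in\mathbb R^d:t\le0,\ \sum_it_i\le-\varepsilon\}$. The support function of this set at $\lambda$ equals $-\varepsilon\min_i\lambda_i$ if $\lambda\ge0$, and it is infinite otherwise. Strict separation therefore gives $\lambda\ge0$ with
$$\min_{q\in Q}\langle\lambda,q\rangle>-\varepsilon\min_i\lambda_i .$$
This inequality persists under small changes of $\lambda$, so we may assume that all $\lambda_i>0$. Dividing by $\min_i\lambda_i$ gives (12).

For the last assertion, divide these matrices $\Lambda$ by their traces and take a limit point as $\varepsilon\to0$. We obtain a nonzero diagonal $\Lambda\ge0$ for which $\Lambda M+M^{\mathsf T}\Lambda$ is positive semidefinite. If $\lambda_i=0$, the $i$th diagonal entry of this matrix vanishes, and hence so does its $i$th column. Thus $M_{ji}=0$ whenever $\lambda_i=0<\lambda_j$. Irreducibility forces all $\lambda_i>0$, and we rescale. ∎

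**Lemma 6.** *If $M$ is completely column sufficient, then $\mathcal S$ and the solution set of (5) are closed and convex.*

*Proof.* Closedness follows from continuity and Lemma 4. Let $p,p'\in\mathcal S$ and $e=p-p'$. Firm nonexpansiveness and (11) give $q_i(e)\le0$, so $q_i(e)=0$ for all $i$. Consequently
$$\|e_i+(Me)_i\|=\|e_i-(Me)_i\|.$$
This says that the nonexpansive mapping $2J_i-I$ preserves the distance between $p_i-(Mp)_i$ and $p_i'-(Mp')_i$. By the equality case of the triangle inequality, it is affine on the segment joining these points. Hence (11) holds on the segment $[p,p']$. Finally, the solution set of (5) is a linear image of $\mathcal S$. ∎

**Lemma 7.** *Let $S:C\to C$ be continuous and satisfy (3). If $x_n\in C$, $x_n\to x$ and $\|x_n-S^nx_n\|\to0$, then $Sx=x$.*

*Proof.* Taking square roots in (3) and using the triangle inequality, we get
$$(1-\sqrt k)\|S^nx_n-S^nx\|\le(\sqrt{1+\gamma_n}+\sqrt k)\|x_n-x\|+\sqrt{c_n}\to0.$$
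Hence $S^nx\to x$, and continuity gives $Sx=\lim_nS^{n+1}x=x$. ∎

**Proposition 8.** *Let $\Theta_1,\Theta_2$ satisfy (H1), (H3), (H4) and (8), and let $A_i:H\to H$ be $\zeta_i$-inverse strongly monotone. Then (2) is an instance of (5) with $m=\ell=2$ and*
$$E=\begin{pmatrix}b_1&-1\\-1&b_2\end{pmatrix},\qquad F=\begin{pmatrix}\nu_1&0\\0&\nu_2\end{pmatrix},\qquad R=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
*Its matrix $M$ is completely column sufficient if and only if (9) holds. If (9) fails, there is a tuple $e$ with $q_1(e)<0$, $q_2(e)<0$ and $q_3(e)=q_4(e)=0$.*

*Proof.* The bifunctions
$$\Theta_i^0(x,y)=\nu_i\big(\Theta_i(x,y)-\mu_i\langle x,y-x\rangle\big)$$
satisfy (H1)–(H4). Multiplying the $i$th inequality of (2) by $\nu_i$ gives (5) for these bifunctions, with $D_i=C$.

Write $i'=3-i$ and $n_i=e_{i'}-2e_{2+i}$ for $i=1,2$. Then
$$\begin{aligned}
q_i(e)&=b_i\|e_i\|^2-\kappa_i\langle e_1,e_2\rangle-(1-\kappa_i)\langle e_i,n_i\rangle,\\
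4q_{2+i}(e)&=\|n_i\|^2-\|e_{i'}\|^2 .
\end{aligned}\tag{13}$$
Suppose that all four numbers are nonpositive. If $e_1=0$ or $e_2=0$, then (13) forces $e=0$. Otherwise write $\langle e_1,e_2\rangle=(1-t)\|e_1\|\|e_2\|$ with $t\in[0,2]$. Since $1-\kappa_i>0$, (13) gives
$$b_i\|e_i\|\le(1-\kappa_it)\|e_{i'}\|,\qquad i=1,2.\tag{14}$$
The $i$th inequality is strict if $q_i(e)<0$ or $q_{2+i}(e)<0$. Multiplying the two inequalities shows that (9) implies (7).

If (9) fails, choose $t\in[0,2]$ with both $1-\kappa_it>0$ and $(1-\kappa_1t)(1-\kappa_2t)>b_1b_2$. Take nonzero vectors $e_1,e_2$ whose angle has cosine $1-t$ and for which
$$\frac{b_2}{1-\kappa_2t}<\frac{\|e_1\|}{\|e_2\|}<\frac{1-\kappa_1t}{b_1}.$$
With $n_i=\|e_{i'}\|\,e_i/\|e_i\|$, formula (13) gives the stated signs. ∎

## 3. Strong Convergence Theorem

In (4), the constraints and the distance to $x_0$ involve only the first unknown. To cover this case together with that of the whole tuple, fix $1\le s\le m$, put $Y=H^s$, and let $\Pi$ keep the first $s$ entries of a tuple. We assume:

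**(R)** An $L$-Lipschitz mapping $\Phi:Y\to H^d$, with $L\ge1$, is given such that $\Phi(\Pi p)=p$ for all $p\in\mathcal S$.

For $s=m$ this is no restriction, because $\Phi=\Phi_0$ works. For system (2) it also holds with $s=1$, as the proof of Corollary 10 shows.

Put $\sigma=1/(4L^2)$. If $M$ is completely column sufficient, apply Proposition 5 with $\varepsilon=\sigma/j$ and multiply the weights by $j$. For each $j\ge1$ this gives weights satisfying
$$\lambda_{j,i}\ge j,\qquad\sum_i\lambda_{j,i}\,q_i(z)\ge-\sigma\|z\|^2\quad(z\in H^d).\tag{15}$$
They depend only on $M$, $L$ and $j$. Finally, fix a sequence $j(n)$ of positive integers that takes every positive integer value infinitely often.

**Theorem 9.** *Consider an instance of (5) for which $M$ is completely column sufficient and (R) holds. Let $C\subset Y$ be nonempty, closed and convex. Let $U_j:C\to Y$, $j\ge1$, be nonexpansive, and let $S:C\to C$ be continuous and satisfy (3). Put*
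$$\Omega=\Pi\mathcal S\cap\operatorname{Fix}(S)\cap\bigcap_{j\ge1}\operatorname{Fix}(U_j).$$
*Choose $x_0\in Y$ and $w^1\in H^d$ with $\Pi w^1\in C$. Starting from $C_1=C$ and $\Psi_1\equiv-\infty$, define for $n\ge1$*
$$\begin{aligned}
x_n&=\Pi w^n,\qquad r_i^n=w_i^n-J_i\big(w_i^n-(Mw^n)_i\big)\quad(1\le i\le d),\\
f_n(z)&=\|\Pi z-x_0\|^2-\tfrac12\|\Pi z-x_n\|^2+2\sigma\|z-\Phi x_n\|^2,\\
g_n(z)&=\sum_{i=1}^d\lambda_{j(n),i}\big\langle w_i^n-z_i-r_i^n,\ (M(w^n-z))_i-r_i^n\big\rangle,\\
h_n(z)&=\frac{\|S^nx_n-\Pi z\|^2-(1+\gamma_n)\|x_n-\Pi z\|^2-k\|x_n-S^nx_n\|^2-c_n}{2\gamma_n+1/n},\\
C_{n+1}&=\{x\in C_n:\|U_{j(n)}x_n-x\|\le\|x_n-x\|\},\\
\Psi_{n+1}&=\max\{\Psi_n,\ f_n+g_n^++h_n^+\},\\
w^{n+1}&=\operatorname{argmin}\{\Psi_{n+1}(z):z\in H^d,\ \Pi z\in C_{n+1}\}.
\end{aligned}\tag{16}$$
*Write $\tau_n=\Psi_n(w^n)$ for $n\ge2$.*

*(i) If $\Omega\ne\emptyset$, the iteration is well defined, $\Omega$ has a unique point $P_\Omega x_0$ nearest to $x_0$, and $x_n\to P_\Omega x_0$ strongly. Moreover, $\tau_n\uparrow\operatorname{dist}(x_0,\Omega)^2$ and*
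$$\sigma\|x_n-P_\Omega x_0\|^2\le\operatorname{dist}(x_0,\Omega)^2-\tau_n\qquad(n\ge2).$$

*(ii) If $\Omega=\emptyset$, then either some $C_n$ is empty or $\tau_n\to\infty$.*

*Proof.* We proceed in five steps.

*Step 1. The iteration can be continued whenever $C_{n+1}\neq\emptyset$.*

The homogeneous quadratic parts of $f_n$, $g_n$ and $h_n$ are, respectively,
$$\tfrac12\|\Pi z\|^2+2\sigma\|z\|^2,\qquad\sum_i\lambda_{j(n),i}\,q_i(z),\qquad-\frac{\gamma_n}{2\gamma_n+1/n}\|\Pi z\|^2 .$$
The second is at least $-\sigma\|z\|^2$ by (15), and the third is at least $-\frac12\|\Pi z\|^2$. Hence each of
$$f_n,\qquad f_n+g_n,\qquad f_n+h_n,\qquad f_n+g_n+h_n$$
remains convex after subtraction of $\sigma\|\cdot\|^2$. Their maximum is $f_n+g_n^++h_n^+$. Therefore $\Psi_n-\sigma\|\cdot\|^2$ is continuous and convex for $n\ge2$.

Each $C_n$ is closed and convex, and $\Pi$ is onto. So the minimizer $w^n$ exists and is unique when $C_n\neq\emptyset$. Strong convexity also gives
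$$\Psi_n(z)\ge\tau_n+\sigma\|z-w^n\|^2\qquad\text{whenever }\Pi z\in C_n.\tag{17}$$

*Step 2. Every point of $\Omega$ gives an upper bound for $\tau_n$.*

Let $x\in\Omega$ and $p=\Phi x$. By (R), $p\in\mathcal S$ and $\Pi p=x$. Since the $U_j$ are nonexpansive and fix $x$, we have $x\in C_n$ for all $n$.

The Lipschitz bound on $\Phi$ gives $2\sigma\|p-\Phi x_n\|^2\le\frac12\|x-x_n\|^2$. Thus $f_n(p)\le\|x-x_0\|^2$. Inequality (3) gives $h_n(p)\le0$.

Put $e=w^n-p$. The arguments of $J_i$ in (16) and in (11) differ by $e_i-(Me)_i$, and the corresponding values differ by $e_i-r_i^n$. Firm nonexpansiveness therefore reads
$$\langle e_i-r_i^n,\ (Me)_i-r_i^n\rangle\le0.$$
Hence $g_n(p)\le0$. It follows that $\Psi_n(p)\le\|x-x_0\|^2$, and (17) yields
$$\tau_n+\sigma\|x-x_n\|^2\le\|x-x_0\|^2\qquad(x\in\Omega,\ n\ge2).\tag{18}$$

In Steps 3 and 4 we assume only that all $C_n$ are nonempty and that $\tau:=\sup_n\tau_n<\infty$. By Step 2, this holds if $\Omega\ne\emptyset$.

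*Step 3. The sequence $\{w^n\}$ converges strongly.*

For $n'\ge n\ge2$ we have $\Psi_{n'}\ge\Psi_n$ and $C_{n'}\subset C_n$. By (17),
$$\tau_{n'}\ge\Psi_n(w^{n'})\ge\tau_n+\sigma\|w^{n'}-w^n\|^2 .$$
Thus $\tau_n\uparrow\tau$ and $\{w^n\}$ is a Cauchy sequence. Write $w^n\to\bar w$ and $x_n\to\bar x=\Pi\bar w\in C$.

*Step 4. The point $\bar x$ belongs to $\Omega$.*

By construction, $(f_n+g_n^++h_n^+)(w^{n+1})\le\tau$. Also
$$f_n(w^{n+1})\to\|\bar x-x_0\|^2+2\sigma\|\bar w-\Phi\bar x\|^2 .$$
Consequently
$$\|\bar x-x_0\|^2\le\tau,\qquad\limsup_ng_n(w^{n+1})\le\tau,\qquad\limsup_nh_n(w^{n+1})\le\tau.\tag{19}$$

By continuity, $r^n\to\bar r$, where $\bar r_i=\bar w_i-J_i(\bar w_i-(M\bar w)_i)$. Fix $j$ and let $n\to\infty$ through the indices with $j(n)=j$. Since $w^n-w^{n+1}\to0$,
$$g_n(w^{n+1})\to\sum_i\lambda_{j,i}\|\bar r_i\|^2\ge j\|\bar r\|^2 .$$
So $j\|\bar r\|^2\le\tau$ for every $j$. Hence $\bar r=0$, that is, $\bar w\in\mathcal S$.

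Along the same indices, $\|U_jx_n-x_{n+1}\|\le\|x_n-x_{n+1}\|\to0$. Hence $U_j\bar x=\bar x$.

Next put $a_n=\|x_n-S^nx_n\|$ and $\delta_n=\|x_n-x_{n+1}\|$. Since $\|S^nx_n-x_{n+1}\|^2\ge(a_n-\delta_n)^2$, we have
$$(1-k)a_n^2-2a_n\delta_n-\gamma_n\delta_n^2\le(2\gamma_n+1/n)\,h_n(w^{n+1}).$$
By (19), the upper limit of the right side is at most $0$. Since $\delta_n\to0$ and $k<1$, it follows that $a_n\to0$. Lemma 7 gives $S\bar x=\bar x$.

Thus $\bar x\in\Omega$. As $\{\tau_n\}$ is nondecreasing, this also proves (ii).

*Step 5. Identification of the limit.*

Letting $n\to\infty$ in (18) and using (19), we obtain
$$\|\bar x-x_0\|^2+\sigma\|x-\bar x\|^2\le\tau+\sigma\|x-\bar x\|^2\le\|x-x_0\|^2\qquad(x\in\Omega).$$
So $\bar x$ is the unique point of $\Omega$ nearest to $x_0$. Taking $x=\bar x$ here gives $\tau=\operatorname{dist}(x_0,\Omega)^2$, and taking $x=\bar x$ in (18) gives the estimate in (i). ∎

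We now return to the problem of [1].

**Corollary 10.** *Let $C\subset H$ and $\Theta,\varphi,A,A_1,A_2,B_i,T_n$ be as in (4). Let $\Theta_1,\Theta_2$ satisfy (H1), (H3), (H4) and (8). Let $S:C\to C$ be continuous and satisfy (3). Suppose that (9) holds and that the set $\Omega$ in (4) is nonempty. Then (16), with $s=1$ and the choices of $\Phi$ and $U_j$ below, gives $x_n\to P_\Omega x_0$ strongly for every $x_0\in H$.*

*Proof.* Write (2) as in Proposition 8. Its second inequality is equivalent to $u_2=G_2u_1$, where
$$G_2x=T^{\Theta_2^0}_{1/b_2}\big((x-\nu_2A_2x)/b_2\big).$$
This mapping is $(1+\nu_2/\zeta_2)/b_2$-Lipschitz. Hence $\Phi x=\Phi_0(x,G_2x)$ satisfies (R), and $\Pi\mathcal S=\operatorname{SGEP}$.

The bifunction $\Theta'(x,y)=\Theta(x,y)+\varphi(y)-\varphi(x)$ satisfies (H1)–(H4); for (H3), use the lower semicontinuity of $\varphi$. Let $\{U_j\}$ enumerate the restrictions to $C$ of the nonexpansive mappings
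$$T_\zeta^{\Theta'}(I-\zeta A),\qquad P_C(I-\eta_iB_i)\quad(1\le i\le N),\qquad T_n\quad(n\ge1).$$
Their fixed point sets are $\operatorname{GMEP}(\Theta,\varphi,A)$, $\operatorname{VI}(C,B_i)$ and $C\cap\operatorname{Fix}(T_n)$. Theorem 9 now applies. ∎

**Remark 11.** These results compare with earlier work as follows.

(i) Corollary 10 applies to every problem covered by [1, Theorem 23] and gives the same limit, by a different algorithm. It needs no boundedness of $\Omega$, no uniform continuity of $S$, and no additional hypothesis on a resolvent. Unlike the cuts in [1], scheme (16) involves no supremum over the unknown set $\Omega$.

(ii) Theorem 9 allows any number of equations and any pattern of coupling that satisfies (7). If Proposition 5 holds with $\varepsilon=0$, the system can be made monotone by weights, and the framework of [16] is available for the system alone. Theorem 9 does not require such weights to exist; see Example 16.

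(iii) The sets $C_n$ come from [5]. Minimizing a growing maximum of minorants goes back to Kelley [20], and quadratic minorants are used in [21]. Here the curvature of $f_n$ absorbs the nonconvexity of $g_n$ and $h_n$, while (15) still lets all the weights tend to infinity.

(iv) Each step of (16) is a strongly convex program whose size grows with $n$. We claim no rate of convergence, and we do not treat the case $k=1$ of [9, 10].

## 4. Nonconvergence Theorem

We now show that condition (7) cannot be avoided by choosing another algorithm.

**Definition 12.** A *deterministic evaluation method* knows the coupling and the sets $D_i$. At step $n$ it requests one value $A_lv$, $\Theta_i(v,v')$ or $T_r^{\Theta_i}v$, with arguments and $r>0$ of its choice. It then outputs a point $x_n\in Y$. Requests and outputs are arbitrary functions of the answers received so far.

Algorithms with finitely many evaluations per iteration are included, by repeating outputs. In particular, (16) with $s=m$, $\Phi=\Phi_0$, $C=Y$ and $S=U_j=I$ is such a method.

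The proof below realizes a violation of (7) by actual operators, in the spirit of the necessity proofs for multiplier conditions in robust control [22]. It then uses a resisting oracle in the sense of [23].

**Theorem 13.** *Let $H$ be infinite-dimensional. Suppose that $e\in(\mathbb R^d)^d$ satisfies $q_i(e)\le0$ for all $i$ and $q_{i_0}(e)<0$ for some $i_0$. Suppose also that either $s=m$ or $i_0\le s$. Then:*

*(i) There is an instance for which $\Pi\mathcal S$ has exactly two points of least norm. There is another for which it is nonempty and has no point of least norm.*

*(ii) For every deterministic evaluation method there is an instance for which $\Pi\mathcal S$ has exactly one point of least norm and the outputs do not converge weakly to that point.*

*In all these instances, $D_i=H$ whenever $e_i\ne0$.*

*Proof.* *Step 1. A linear model.*

For $i\le m$ with $e_i\ne0$, put $v_i=-(Me)_i$ and define the $d\times d$ matrix
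$$K_i=\frac{-q_i(e)I+v_ie_i^{\mathsf T}-e_iv_i^{\mathsf T}}{\|e_i\|^2}.$$
Then $K_ie_i=v_i$. The matrix $K_i$ is monotone, and it is strongly monotone if $i=i_0$. If $e_i=0$, put $K_i=0$.

For $l\le\ell$, put $a_l=\sum_{j\le m}R_{lj}e_j$ and $n_l=2e_{m+l}-a_l$. Then
$$\|n_l\|^2-\|a_l\|^2=4q_{m+l}(e)\le0.$$
Let $N_l=n_la_l^{\mathsf T}/\|a_l\|^2$, with $N_l=0$ if $a_l=0$. Thus $N_la_l=n_l$ and $\|N_l\|\le1$, with strict inequality if $m+l=i_0$.

Let $V$ be the space of all $\xi\in(\mathbb R^d)^m$ such that $\xi_i=0$ when $e_i=0$, and
$$K_i\xi_i+(E\xi)_i+\sum_l\frac{F_{il}}{2\zeta_l}(I+N_l)(R\xi)_l=0\qquad\text{when }e_i\ne0.$$
By construction, $(e_1,\dots,e_m)\in V$.

*Step 2. Instances whose solution sets are Lipschitz graphs.*

Write $H=X^d\oplus\mathbb Rh$, where $X$ is an infinite-dimensional Hilbert space and $\|h\|=1$. Let $K_i$ and $N_l$ act on $X^d$ as matrices, and extend them by $K_ih=\beta h$ and $N_lh=0$. We choose $\beta>0$ so large that the $m\times m$ matrix
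$$W=\beta I+E+\tfrac12FZ^{-1}R$$
is invertible and $W^{-1}$ has no zero diagonal entry. This is possible because $\beta W^{-1}\to I$ as $\beta\to\infty$.

Put $a=e_{i_0}$ if $i_0\le m$, and $a=a_l$ if $i_0=m+l$. In both cases $a=(a^1,\dots,a^d)\ne0$. Define $\Gamma:H\to X$ by
$$\Gamma\big((y^1,\dots,y^d)+th\big)=\sum_ja^jy^j .$$

Let $\tilde\psi:X\to\mathbb R$ be Lipschitz. Add the mapping $x\mapsto\tilde\psi(\Gamma x)h$ to $K_{i_0}$ if $i_0\le m$, and to $N_l$ if $i_0=m+l$. If the Lipschitz constant of $\tilde\psi$ is small enough, the perturbed mapping is still monotone, respectively nonexpansive. Using the perturbed mapping and leaving the others unchanged, we obtain an instance by setting
$$\Theta_i(x,y)=\langle K_ix,y-x\rangle,\qquad A_l=\frac{I+N_l}{2\zeta_l},\qquad D_i=\begin{cases}H,&e_i\ne0,\\ \mathbb Rh,&e_i=0.\end{cases}$$

Since the $D_i$ are subspaces, (5) becomes a system of equations. Write $u_i=u_i'+\theta_ih$ with $u_i'\in X^d$. The conditions on the $X^d$-components say exactly that $u'\in V\otimes X$. Here $V\otimes X$ is the space of sums of arrays $\xi\otimes y$, with $\xi\in V$ and $y\in X$, where $\xi\otimes y$ is obtained by multiplying $y$ by each scalar entry of $\xi$.

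The $h$-components of the equations say that
$$W\theta+\tilde\psi(y^*)\,c=0,$$
where $y^*$ and $c$ are as follows:

- if $i_0\le m$, then $y^*=\Gamma u'_{i_0}$ and $c$ is the $i_0$th unit vector;
- if $i_0=m+l$, then $y^*=\Gamma(Ru')_l$ and $c$ is the $l$th column of $F$ divided by $2\zeta_l$.

Thus $\theta=\tilde\psi(y^*)\theta^0$, where $\theta^0=-W^{-1}c$. We have $\Pi\theta^0\ne0$. For $s=m$ this follows from $c\ne0$, and for $i_0\le s$ it follows from the choice of $\beta$.

Define a linear functional $\chi$ on $\Pi V$ by $\chi(\xi)=\langle a,\xi_{i_0}\rangle$ in the first case and by $\chi(\xi)=\langle a,(R\xi)_l\rangle$ in the second. It is well defined by the hypothesis on $s$, and $\chi(\Pi e)=\|a\|^2\ne0$. Write $\chi=\|\chi\|\langle\xi^0,\cdot\rangle$ with a unit vector $\xi^0\in\Pi V$, and put
$$\iota y=\xi^0\otimes y,\qquad Y_0=(\ker\chi)\otimes X,\qquad\hat y=(\theta_1^0h,\dots,\theta^0_sh)/\|\Pi\theta^0\|.$$
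Then $\iota:X\to Y$ is a linear isometry, $\|\hat y\|=1$, and $\iota X$, $Y_0$, $\hat y$ are mutually orthogonal. Moreover, $\Pi(V\otimes X)=\iota X\oplus Y_0$. If $\Pi u'=\iota y+y_0$, then $y^*=\|\chi\|y$.

Take $\tilde\psi(y)=\psi(y/\|\chi\|)/\|\Pi\theta^0\|$. We conclude that there is $\delta>0$ such that every $\delta$-Lipschitz function $\psi:X\to\mathbb R$ gives an instance with
$$\Pi\mathcal S=\{\iota y+y_0+\psi(y)\hat y:\ y\in X,\ y_0\in Y_0\}.\tag{20}$$

These instances have the following locality property.

**(L)** For each $\psi$ and each request, there is $y\in X$ such that every $\delta$-Lipschitz function agreeing with $\psi$ at $y$ gives the same answer.

This is clear for values of $A_l$ and $\Theta_i$, and for resolvents of unperturbed bifunctions. The resolvent of the perturbed bifunction at $v$ is the unique solution $u$ of $u+rK_{i_0}u=v$. That point remains the solution as long as $\tilde\psi(\Gamma u)$ is unchanged.

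*Step 3. Lipschitz functions indexed by trees.*

A *word* is a finite sequence $\alpha$ of positive integers. We write $|\alpha|$ for its length and $\alpha|i$ for its initial segment of length $i$. Choose orthonormal vectors $o_\alpha\in X$ indexed by the nonempty words. Put
$$y_\alpha=\sum_{i=1}^{|\alpha|}8^{-i}o_{\alpha|i},$$
and define $y_\omega$ by the same series for an infinite sequence $\omega$. All these points have norm at most $1/7$.

Let $O_\alpha$ be the open ball with center $y_\alpha$ and radius $8^{-|\alpha|}/2$. The ball of a one-letter extension of $\alpha$ lies in $O_\alpha$. The balls of words that differ only in the last letter are disjoint. Hence the balls of words of equal length are pairwise disjoint.

The function
$$\pi_\alpha(y)=\min\{1,\ (2-4\cdot8^{|\alpha|}\|y-y_\alpha\|)^+\}$$
vanishes outside $O_\alpha$. It equals $1$ at $y_\alpha$ and at the point associated with any finite or infinite extension of $\alpha$, because these points lie within $8^{-|\alpha|}/7$ of $y_\alpha$.

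A *tree* $\mathcal T$ is a set of nonempty words closed under taking nonempty initial segments. An *infinite branch* is an infinite sequence whose nonempty finite initial segments all belong to $\mathcal T$. Define
$$\rho_{\mathcal T}(y)=1-15\sum_{i\ge1}16^{-i}\sup\{\pi_\alpha(y):\alpha\in\mathcal T,\ |\alpha|=i\},$$
with $\sup\emptyset=0$. This function takes values in $[0,1]$ and is $60$-Lipschitz. For $\alpha\in\mathcal T$ we have $\rho_{\mathcal T}(y_\alpha)\le16^{-|\alpha|}$.

The zeros of $\rho_{\mathcal T}$ are exactly the points $y_\omega$ with $\omega$ an infinite branch. Such points are clearly zeros. Conversely, a zero lies in the ball of some word of $\mathcal T$ of each length. By nesting and disjointness, these words are the initial segments of one branch $\omega$, and the zero is $y_\omega$.

Put $b=31/\delta$ and
$$\psi_{\mathcal T}(y)=\big(b^2+\rho_{\mathcal T}(y)+(1-\|y\|^2)^+\big)^{1/2}.$$
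The expression under the root is $62$-Lipschitz and at least $b^2$, so $\psi_{\mathcal T}$ is $\delta$-Lipschitz. For the corresponding instance, the point in (20) has squared norm
$$b^2+\max\{1,\|y\|^2\}+\rho_{\mathcal T}(y)+\|y_0\|^2.\tag{21}$$

Suppose that $\mathcal T$ contains arbitrarily long words. Then the infimum of (21) is $b^2+1$. It is attained exactly at the points
$$x^\omega=\iota y_\omega+\psi_{\mathcal T}(y_\omega)\hat y,$$
where $\omega$ is an infinite branch. Choosing such trees with exactly two infinite branches, and with none, proves (i).

For later use, note that $\langle x^\omega,\iota o_{(1)}\rangle$ equals $1/8$ if $\omega$ begins with $1$, and equals $0$ otherwise.

*Step 4. Defeating a given method.*

We construct increasing finite trees $\mathcal T_n$, keeping track of a *main word* and a *spare word*. Initially $\mathcal T_1=\{(1)\}$, the main word is $(1)$, and the spare word is empty.

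At step $n$, answer the request according to $\psi_{\mathcal T_n}$, and record a point $p_n\in X$ given by (L). After the method outputs $x_n$, proceed as follows.

- (a) If $\langle x_n,\iota o_{(1)}\rangle\le1/16$, append a letter to the main word and reset the spare word to the empty word.
- (b) Otherwise, append a letter to the spare word.

Choose the letter so that the new word is not in $\mathcal T_n$ and its ball contains none of $p_1,\dots,p_n$. This is possible because there are infinitely many candidates, with pairwise disjoint balls. Add the new word to obtain $\mathcal T_{n+1}$.

Let $\mathcal T=\bigcup_n\mathcal T_n$. No ball added at step $n$ or later contains $p_n$, so $\psi_{\mathcal T}(p_n)=\psi_{\mathcal T_n}(p_n)$. By (L) and induction, the method receives the same answers and produces the same outputs on the fixed instance given by $\mathcal T$.

The tree $\mathcal T$ is a union of paths with distinct first letters. There are two cases.

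If (a) occurs infinitely often, the main path is the only infinite branch $\omega$. Then $\langle x^\omega,\iota o_{(1)}\rangle=1/8$, whereas $\langle x_n,\iota o_{(1)}\rangle\le1/16$ infinitely often.

If (a) occurs finitely often, the last spare path is the only infinite branch $\omega$. Then $\langle x^\omega,\iota o_{(1)}\rangle=0$, whereas $\langle x_n,\iota o_{(1)}\rangle>1/16$ for all large $n$.

In both cases $x^\omega$ is the unique point of least norm, and $\{x_n\}$ does not converge weakly to it. ∎

By (21), the least norm in part (ii) is always $(b^2+1)^{1/2}$. If the closed ball of this radius about $0$ is imposed as a constraint, then $\Omega$ is a single point. So the obstruction persists when one asks only for some solution of the constrained problem.

**Corollary 14.** *Let $H$ be infinite-dimensional, and fix a coupling for (5). The following statements are equivalent, with distances measured in $H^m$.*

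*(i) $M$ is completely column sufficient.*

*(ii) Every instance has a convex solution set.*

*(iii) Every solvable instance has a solution of least norm.*

*(iv) For each $x_0\in H^m$, some deterministic evaluation method converges strongly, on every solvable instance, to a solution nearest to $x_0$.*

*(v) Some deterministic evaluation method converges weakly to the solution of least norm on every instance for which that solution exists and is unique.*

*Proof.* Lemma 6 and Theorem 9, with $s=m$ and no additional constraints, show that (i) implies (ii)–(v). If (i) fails, Theorem 13 with $s=m$ shows that each of (ii)–(v) fails. ∎

**Corollary 15.** *Let $H$ be infinite-dimensional and $C=H$. Fix $\nu_i,\zeta_i>0$ and $\mu_i$ with $b_i>0$, and suppose that (9) fails. Then both conclusions of Theorem 13 hold for the sets $\operatorname{SGEP}$ of systems (2) satisfying the hypotheses of Proposition 8 with these constants. Hence (9) cannot be weakened in Corollary 10.*

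*Proof.* Use the tuple $e$ from Proposition 8, with $i_0=s=1$. Since $e_1,e_2\ne0$, we have $D_1=D_2=H$. If $\Theta_i^0$ are the bifunctions supplied by Theorem 13, then
$$\Theta_i(x,y)=\nu_i^{-1}\Theta_i^0(x,y)+\mu_i\langle x,y-x\rangle$$
satisfy (H1), (H3), (H4) and (8). They give a system (2) with $\operatorname{SGEP}=\Pi\mathcal S$. ∎

We close with two examples.

**Example 16.** Take (2) with monotone bifunctions and $\nu_i<2\zeta_i$. Add a third equilibrium problem driven by the difference of the first two unknowns:
$$\Theta_3(u_3,y)+\langle u_1-u_2,y-u_3\rangle\ge0,\qquad\forall y\in D_3 .$$
Suppose that all five forms $q_i(e)$ are nonpositive. The four forms belonging to (2) vanish by Proposition 8. Since $b_i=1$ and $0<\kappa_i<1$, its proof also gives $e_1=e_2$: either both vectors vanish, or (14) forces $t=0$ and equal norms. The remaining form $\langle e_3,e_1-e_2\rangle$ therefore vanishes too. So Theorem 9 applies with $s=3$, and the constraints may involve all three unknowns.

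However, when $H\neq\{0\}$, no positive weighting of the equations makes the coupling operator in (5) monotone on $H^3$. In the monotonicity expression for an increment $\Delta u$, the only term containing $\Delta u_3$ is
$$\lambda_3\langle\Delta u_1-\Delta u_2,\Delta u_3\rangle .$$
For fixed $\Delta u_1\ne\Delta u_2$, this term is unbounded below.

**Example 17.** In (2), let $\zeta_1=\zeta_2=1$, $\nu_1=6$ and $\nu_2=1$. The left side of (9) is the maximum of $(1+2t)(1-t/2)$ on $[0,2]$, which is attained at $t=3/4$. The exact condition is therefore
$$(1+6\mu_1)(1+\mu_2)\ge\frac{25}{16},$$
with both factors positive. Multiplying the Lipschitz constants of the two forward–backward mappings would require this product to be at least $5$. The exact condition holds for $(\mu_1,\mu_2)=(0,9/16)$. It also holds for $(\mu_1,\mu_2)=(-1/12,17/8)$, where $\Theta_1$ need not be monotone.

For $\mu_1=\mu_2=0$ the condition fails. Scalar tuples only produce $t\in\{0,2\}$ in (14), so the matrix $M$ is then column sufficient in the sense of [17] but not completely column sufficient. Thus the vectors in Definition 2 cannot be replaced by scalars.

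## References

[1] L.-C. Ceng, C.-W. Liao, C.-T. Pang, C.-F. Wen and Z.-R. Kong, Strong and weak convergence criteria of composite iterative algorithms for systems of generalized equilibria, *Abstr. Appl. Anal.* 2014, Article ID 513678.

[2] L.-C. Ceng and J.-C. Yao, A relaxed extragradient-like method for a generalized mixed equilibrium problem, a general system of generalized equilibria and a fixed point problem, *Nonlinear Anal.* 72 (2010), 1922–1937.

[3] L.-C. Ceng, C.-Y. Wang and J.-C. Yao, Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities, *Math. Methods Oper. Res.* 67 (2008), 375–390.

[4] D. R. Sahu, H.-K. Xu and J.-C. Yao, Asymptotically strict pseudocontractive mappings in the intermediate sense, *Nonlinear Anal.* 70 (2009), 3502–3511.

[5] W. Takahashi, Y. Takeuchi and R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, *J. Math. Anal. Appl.* 341 (2008), 276–286.

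[6] L.-C. Ceng, C.-W. Liao, C.-T. Pang and C.-F. Wen, Multistep hybrid iterations for systems of generalized equilibria with constraints of several problems, *Abstr. Appl. Anal.* 2014, Article ID 637324.

[7] A. Latif, A. E. Al-Mazrooei, A. S. M. Alofi and J.-C. Yao, Hybrid iterative method for systems of generalized equilibria with constraints of variational inclusion and fixed point problems, *Fixed Point Theory Appl.* 2014, Article 164.

[8] M. O. Uba, A hybrid method for countable equilibrium, variational inequality and maximal monotone inclusion problems with fixed point constraints, arXiv:2606.00575.

[9] X. Qin, S. Y. Cho and J. K. Kim, Convergence theorems on asymptotically pseudocontractive mappings in the intermediate sense, *Fixed Point Theory Appl.* 2010, Article ID 186874.

[10] C.-S. Ge, A hybrid algorithm with variable coefficients for asymptotically pseudocontractive mappings in the intermediate sense on unbounded domains, *Nonlinear Anal.* 75 (2012), 2859–2866.

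[11] S. Bartz, M. N. Dao and H. M. Phan, Conical averagedness and convergence analysis of fixed point algorithms, arXiv:1910.14185.

[12] P. Giselsson and W. M. Moursi, On compositions of special cases of Lipschitz continuous operators, arXiv:1912.13165.

[13] S. Alwadani, H. H. Bauschke, J. P. Revalski and X. Wang, The difference vectors for convex sets and a resolution of the geometry conjecture, arXiv:2012.04784.

[14] J. B. Rosen, Existence and uniqueness of equilibrium points for concave $N$-person games, *Econometrica* 33 (1965), 520–534.

[15] A. Alotaibi, P. L. Combettes and N. Shahzad, Best approximation from the Kuhn–Tucker set of composite monotone inclusions, *Numer. Funct. Anal. Optim.* 36 (2015), 1513–1532.

[16] P. L. Combettes, The geometry of monotone operator splitting methods, arXiv:2310.08443.

[17] R. W. Cottle, J.-S. Pang and V. Venkateswaran, Sufficient matrices and the linear complementarity problem, *Linear Algebra Appl.* 114/115 (1989), 231–249.

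[18] P. L. Combettes and S. A. Hirstoaga, Equilibrium programming in Hilbert spaces, *J. Nonlinear Convex Anal.* 6 (2005), 117–136.

[19] G. P. Barker, A. Berman and R. J. Plemmons, Positive diagonal solutions to the Lyapunov equations, *Linear Multilinear Algebra* 5 (1978), 249–256.

[20] J. E. Kelley, The cutting-plane method for solving convex programs, *J. Soc. Indust. Appl. Math.* 8 (1960), 703–712.

[21] D. Drusvyatskiy, M. Fazel and S. Roy, An optimal first order method based on optimal quadratic averaging, *SIAM J. Optim.* 28 (2018), 251–271.

[22] A. Megretski and S. Treil, Power distribution inequalities in optimization and robustness of uncertain systems, *J. Math. Systems Estim. Control* 3 (1993), 301–319.

[23] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
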